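# Sociopathicity Without a Fixed Calculus: Harm on Random Case Libraries and the Exact Price of Avoiding Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base of correct rules is *sociopathic* if deleting some of its rules improves performance. We study this property for arbitrary reasoners that decide a binary hypothesis from exact rule statistics. No combination function and no computational limit is assumed.

The first result concerns random balanced libraries of $m$ instances and knowledge bases of random size, drawn from a pool of $L=O(m)$ weak single-finding rules. For every reasoner, almost every such knowledge base either yields a negligible advantage over guessing, on the scale $\sqrt{L/m}$, or can be improved on that scale by deletion. For certainty factors on libraries with independent, identically distributed findings and $L$ proportional to $m$, deletion reduces the number of misdiagnoses by a constant fraction of $m$.

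The other results are worst-case statements for inexact knowledge bases over an unlimited vocabulary. Among reasoners that are invariant under shifting the names of findings and are never harmed by correct rules, one is best in every world at once, and a linear program computes it. If premises may have two conditions, a reasoner can keep its harm at most $\delta$ and come within $\rho$ of the minimax advantage if and only if $\sqrt\delta+\sqrt\rho\ge1$.

## Contents

1. Introduction
2. Reasoners and Correct Knowledge
3. Sociopathicity on Random Case Libraries
4. Reasoners That Are Never Harmed
5. Trading Harm Against Guaranteed Accuracy
6. Related Work
7. Summary and Conclusion

Appendix 1: Certainty Factors

## 1 Introduction

A rule-based diagnostic system combines many pieces of uncertain evidence. Wilkins and Ma (1989) observed that such a system can improve when rules are deleted, although the strength of every rule was computed correctly from the cases being diagnosed. They asserted that this happens for almost all probabilistic knowledge bases, and they proposed a theory covering every method of uncertain reasoning as a goal. Their report supports the assertion with an example and an experiment. It leaves open whether the fault lies in the certainty factor calculus, in which case a better calculus would remove it.

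This paper treats all calculi at once, for a binary hypothesis and rules that carry exact statistics. We show that:

- **(a)** On random balanced libraries with at most linearly many weak single-finding rules, a random knowledge base is almost always sociopathic whenever the reasoner obtains a substantial advantage from it.
- **(b)** On inexact knowledge bases over an unlimited vocabulary, no shift-invariant reasoner that is never harmed can outperform the best bounded sum of rule weights.
- **(c)** On the same class, with premises of two or more conditions and no invariance assumption, the attainable combinations of harm and guaranteed accuracy can be determined exactly.

Section 2 defines reasoners. Sections 3, 4 and 5 prove (a), (b) and (c). Section 6 discusses earlier work.

We use the following terminology. An *instance* consists of *findings* $x_i\in\{0,1\}$ and a *label* $y\in\{-1,1\}$, which says whether the hypothesis holds. A *world* is a probability distribution $P$ on instances. A case library is a world in which each listed instance has equal weight.

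A *rule* has a premise $E$, which is a conjunction of literals, and states the two numbers $P(E,y=1)$ and $P(E,y=-1)$. A *knowledge base* $K$ consists of the prior $P(y=1)$ and finitely many rules. Its subsets keep the prior. A *world of $K$* is a world in which all these numbers are exactly correct.

## 2 Reasoners and Correct Knowledge

A *policy* for $K$ is a function $g$, with values in $[-1,1]$, of the findings that occur in $K$. It diagnoses $x$ as positive with probability $(1+g(x))/2$. It is *deterministic* if its values are $\pm1$. Its *advantage* in a world $P$ is
$$A(g,P)=\mathbb E_P[y\,g(x)],$$
which is twice its accuracy minus one.

**Definition 1 (Reasoner)** *A reasoner is any map that assigns a policy $f_K$ to each knowledge base $K$. For a given reasoner, $K$ is sociopathic in a world $P$ of $K$ if $A(f_{K'},P)>A(f_K,P)$ for some $K'\subset K$.*

This covers certainty factors, belief functions and fuzzy methods whenever their strengths are computed from the rule statistics. It also covers maximum entropy and Bayesian averaging over worlds. The map need not be modular, continuous or computable.

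Some reasoners avoid sociopathicity. Call a policy *additive* if
$$g(x)=c_0+\sum_E c_E\,\mathbf 1_E(x),\tag{1}$$
where $E$ ranges over the premises of $K$. No threshold is applied, so the sum itself must lie in $[-1,1]$ for every $x$. The advantage of such a policy is
$$c_0\,\mathbb E y+\sum_Ec_E\,[P(E,y=1)-P(E,y=-1)],$$
which is the same in all worlds of $K$.

The *additive reasoner* maximizes this quantity by linear programming, breaking ties lexicographically. Adding a rule enlarges its feasible set, so it is never harmed. A theorem about all reasoners must therefore relate harm to how much the reasoner achieves.

## 3 Sociopathicity on Random Case Libraries

### 3.1 Random bipartite graph formulation

As in Wilkins and Ma (1989), we represent a library by a bipartite graph that joins each rule to the instances on which it fires. There are $m=2h$ instances, of which $h$ are positive. There is a *pool* of $L$ rules. Rule $i$ has premise $x_i=1$, and it fires on a fraction $p_i^+$ of the positive instances and a fraction $p_i^-$ of the negative ones.

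**Definition 2 (Regular Pool)** *A pool is $\Lambda$-regular if*
$$L\le\Lambda m,\qquad \frac1\Lambda\le p_i^\pm\le1-\frac1\Lambda,\qquad \frac1L\sum_i\big(\sqrt m\,(p_i^+-p_i^-)\big)^4\le\Lambda .$$

The last condition says that the rules are weak, with strength of the order of sampling error. For suitable $\Lambda$, they may nevertheless all pass any fixed significance threshold.

Fix a pool, and draw the library uniformly among all libraries in which its rules are correct. Independently, draw $n$ uniformly from $\{1,\dots,L\}$, and draw a uniform set $S$ of $n$ rules. Write $f_S$ for the reasoner's policy and $A(S)$ for its advantage on the library. Put
$$\sigma=\sqrt{L/m}.$$
We will see that the expected advantage of every reasoner is $O(\sigma)$.

**Theorem 1** *For all $\Lambda\ge2$ and $\varepsilon,\eta\in(0,1)$ there are $c>0$ and $L_0$ with the following property. For every $\Lambda$-regular pool with $L\ge L_0$ and every reasoner, with probability at least $1-\eta$,*
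$$\text{either}\quad A(S)<\varepsilon\sigma\quad\text{or}\quad\max_{S'\subset S}A(S')\ge A(S)+c\sigma .$$

Some averaging over $n$ is needed, since a reasoner could toss a coin whenever it has fewer than a prescribed number of rules. For certainty factors the first alternative can be excluded, as Appendix 1 shows.

**Corollary 1** *Let each edge of the bipartite graph be present independently with a fixed probability $p\in(0,1)$, and let $L/m$ tend to a positive finite limit. Draw $S$ as above, and use certainty factors with a fixed threshold in $(-1,1)$. For each $\eta>0$ there is $c>0$ such that, for large $m$, with probability at least $1-\eta$, some subset of $S$ makes at least $cm$ fewer misdiagnoses than $S$.*

The proof of Theorem 1 compares a cost with a gain. Deleting a fraction $\tau$ of the pool typically costs $O(\tau\sigma)$ in expected advantage. Choosing the deletion that best fits the library gains an arbitrarily large multiple of $\tau\sigma$ when $\tau$ is small.

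Throughout this section $L$ is large. The positive constants $C,C_0,c_1,c_2,\beta,\gamma,\theta,\kappa$ depend only on $\Lambda$ and $\varepsilon$, and $C$ may change between occurrences. Terms $o(1)$ tend to zero with $1/L$, uniformly over pools, reasoners and sets of rules. Vector norms are Euclidean. We use Chernoff bounds for sampling without replacement (Hoeffding, 1963) and the following result.

**Sudakov minoration for random signs.** *Let $\lambda\ge2$, and let $U\subset\mathbb R^\ell$ be a finite set with $|U|\ge e^\lambda$. Suppose that the difference of any two distinct members has norm at least $w$ after its $\lfloor\lambda\rfloor$ coordinates of largest absolute value are removed. Then, for independent uniform signs $\omega_j$,*
$$\mathbb E\max_{a\in U}\sum_j\omega_ja_j\ge c_{\rm abs}\,w\sqrt\lambda ,$$
*where $c_{\rm abs}>0$ is an absolute constant.*

This combines Talagrand (1993) with Hitczenko (1993). See Latała (2014), Example 1.4 and inequality (9).

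### 3.2 Useful policies contain rule interactions

The pool fixes all the policies $f_S$ before the library is drawn. For a fixed set $S$, let $\mu(S)=\mathbb E A(S)$. View the library as a matrix whose rows are instances. Its columns are independent, and so are its two classes.

**Lemma 1** *For every fixed $S$, $\operatorname{Var}A(S)\le2/m=2\sigma^2/L$.*

**Proof:** A single row has a product distribution. Expand $f_S$ in the orthonormal basis of products of standardized findings. In two distinct rows of one class, the entries of a column have correlation $-1/(h-1)$. The covariance of $f_S$ on these rows is therefore
$$\sum_{U\ne\emptyset}\widehat f_S(U)^2\Big(\frac{-1}{h-1}\Big)^{|U|}\le\frac1{h-1}.$$
So the sum of $f_S$ over a class has variance at most $2h$, and $\operatorname{Var}A(S)\le4h/m^2$. $\square$

Put $u_i=(p_i^+-p_i^-)/\sigma$. Regularity gives $\sum_iu_i^4\le\Lambda/L$. Hence, for every set $I$ of indices,
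$$\Big(\sum_{i\in I}u_i^2\Big)^{1/2}\le(\Lambda|I|/L)^{1/4}.\tag{2}$$

Let $s_0=\sqrt\Lambda+8/\varepsilon$. For $0\le s\le s_0$, let $\nu_s$ be the product distribution with means $q_i=p_i^-+su_i$. By (2), these means lie in $[1/(2\Lambda),1-1/(2\Lambda)]$. A negative row has law $\nu_0$, and a positive row has law $\nu_\sigma$.

Under $\nu_s$, the variables $\xi_i=(x_i-q_i)/(q_i(1-q_i))$ are independent, centered and bounded by $2\Lambda$. For $G(s)=\mathbb E_{\nu_s}f_S$, differentiation gives
$$G'(s)=\sum_iu_i\,\mathbb E_{\nu_s}[f_S\,\xi_i],\qquad G''(s)=\sum_{i\ne j}u_iu_j\,\mathbb E_{\nu_s}[f_S\,\xi_i\xi_j].$$
By Cauchy–Schwarz, $|G'|\le C$. Since $\mu(S)=(G(\sigma)-G(0))/2$,
$$|\mu(S)|\le C_0\sigma.\tag{3}$$

We measure interactions across a partition of the pool. Given $s$ and $B\subset\{1,\dots,L\}$, define $\phi(f)\in\mathbb R^L$ by
$$\langle v,\phi(f)\rangle=\mathbb E_{\nu_s}[f\,W_v],\qquad W_v=\Big(\sum_{i\in B}v_i\xi_i\Big)\Big(\sum_{j\notin B}u_j\xi_j\Big).$$
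The two factors of $W_v$ are independent, and each is a weighted sum of independent bounded centered variables. Thus
$$\mathbb E_{\nu_s}W_v^6\le C\quad\text{for }\|v\|\le1.\tag{4}$$
It follows that $\|\phi(f)\|\le C$ for every policy. Also, $\phi(f)_i=0$ whenever $f$ does not depend on $x_i$.

**Lemma 2** *Consider any nonempty family of sets $S$ with $\mu(S)\ge\varepsilon\sigma/4$. There are $s$ and $B$ such that, for at least a fraction $\beta$ of these sets, $\phi(f_S)$ has at least $\beta L$ coordinates of absolute value at least $\theta/\sqrt L$.*

**Proof:** Fix a set in the family. By the mean value theorem, $G'(s_1)\ge\varepsilon/2$ for some $s_1\in[0,\sigma]$. Since $|G|\le1$, we have $G'(s_2)\le\varepsilon/4$ for some $s_2\in[s_1,s_1+8/\varepsilon]$. Hence $\int_0^{s_0}|G''|\ge\varepsilon/4$.

For a uniformly random $B$, the mean of $\langle u,\phi(f_S)\rangle$ is $G''(s)/4$. If $s$ is also uniform in $[0,s_0]$, the mean of its absolute value is at least $2\gamma$, where $\gamma=\varepsilon/(32s_0)$. This absolute value never exceeds $C$. By averaging, some choice of $s$ and $B$ makes it at least $\gamma$ for at least a fraction $\gamma/C$ of the family.

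For such a set, let $I$ consist of the coordinates with $|\phi(f_S)_i|\ge\theta/\sqrt L$, where $\theta=\gamma/(2\Lambda^{1/4})$. The other coordinates contribute at most $\theta\|u\|\le\gamma/2$ to the inner product. By (2), $\gamma/2\le C(\Lambda|I|/L)^{1/4}$. A sufficiently small $\beta$ gives both assertions. $\square$

### 3.3 Different deletions produce different interactions

The reasoner may respond to each deletion in an unrelated way. We know only that it cannot use a deleted finding. This is enough to force many different policies, on one of two scales.

**Lemma 3** *For every sufficiently large $R$ there is $\tau_0>0$ with the following property. Let $\zeta>0$, let $t$ be sufficiently large in terms of $\zeta,\Lambda,\varepsilon$, and suppose $\tau=t/L\le\tau_0$. Let $\mathcal T$ consist of at least a fraction $\zeta$ of the $t$-subsets of $S$, with $\mu(S\setminus T)\ge\varepsilon\sigma/4$ for all $T\in\mathcal T$. Then there are $s$, $B$, a pair*
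$$(r,\lambda)\in\{(R\sqrt\tau,\ t/R),\ (\sqrt\tau/R,\ R^3t)\},$$
*and $\lceil e^\lambda\rceil$ members of $\mathcal T$ whose vectors $\phi(f_{S\setminus T})$ are pairwise at distance at least $r$.*

**Proof:** Take $R\ge\max\{16/\beta,\,4/(\theta\sqrt\beta)\}$. Apply Lemma 2 to the sets $S\setminus T$, and retain the members that satisfy its conclusion. They form at least a fraction $\beta\zeta$ of all $t$-subsets of $S$. Their vectors are supported in $S$, so $|S|\ge\beta L$.

Suppose that the conclusion fails. Maximal separated subsets of the retained vectors then give an $R\sqrt\tau$-net of size at most $e^{t/R}$ and a $(\sqrt\tau/R)$-net of size at most $e^{R^3t}$.

For $a$ in the first net and $b$ in the second, with $\|a-b\|\le2R\sqrt\tau$, put
$$I_a=\{i:|a_i|\ge\theta/\sqrt L\},\qquad J_{ab}=\{i\in I_a:|b_i|<\theta/(2\sqrt L)\}.$$
Then $I_a\subset S$, $|I_a|\ge\beta L$, and $|J_{ab}|\le16R^2t/\theta^2$.

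Let $a$ and $b$ be the net points of a retained set $T$. The vector of $T$ vanishes on $T$ and is within $\sqrt\tau/R$ of $b$. Therefore
$$|T\cap(I_a\setminus J_{ab})|\le\frac{4t}{\theta^2R^2}\le\frac{\beta t}4 .$$
Consequently, either $|T\cap I_a|\le\beta t/2$ or $|T\cap J_{ab}|\ge\beta t/4$.

For fixed $a,b$ and a uniform $t$-subset of $S$, the first event has probability at most $e^{-\beta t/8}$. The second has probability at most $2^t(|J_{ab}|/|S|)^{\beta t/4}$. A union bound gives
$$\beta\zeta\le e^{t/R-\beta t/8}+e^{t/R+R^3t}\,2^t\Big(\frac{16R^2\tau}{\beta\theta^2}\Big)^{\beta t/4}.$$
For small $\tau_0$, the right side is at most $e^{-\beta t/16}+e^{-t}$. This is a contradiction for large $t$. $\square$

### 3.4 Some deletion fits the library

We next exhibit randomness in the library that the rule statistics do not reveal. Arrange the first $2\ell$ positive rows in $\ell=\lfloor h/4\rfloor$ pairs. *Swapping* a pair $(x,x')$ exchanges its entries in the columns of $B$. This preserves every rule statistic, and it decreases the sum of $f$ over the pair by
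$$\Delta f(x,x')=f(x)+f(x')-f(x_B,x'_{B^c})-f(x'_B,x_{B^c}).$$

**Lemma 4** *Fix $s$ and $B$. There is an event $\mathcal G$ of probability $1-o(1)$ with the following property. Let $f,f'$ be policies with $\|\phi(f)-\phi(f')\|\ge r$, where $0<r\le1$. Let $D_j$ be the value of $\Delta(f-f')$ on pair $j$. Then*
$$\Pr\Big[\mathcal G\ \text{ and }\ \sum_j\min(D_j^2,\sqrt r)<\tfrac12\kappa\ell r^2\Big]\le\exp(-\kappa\ell r^{3/2}/8).$$

**Proof:**

1. *The event.* Reveal the pairs in order. Before pair $j$, at least $h/2$ positive rows remain. Let $\pi_i$ be the fraction of ones in column $i$ among them. Let $\mathcal G_j$ be the event that
$$\max_i|\pi_i-p_i^+|\le\frac1{2\Lambda}\quad\text{and}\quad\sum_i(\pi_i-p_i^+)^2\le8\Lambda .$$
It is determined by the earlier pairs.

   Hoeffding's inequality gives $\Pr[|\pi_i-p_i^+|\ge z]\le2e^{-hz^2}$, and hence $\mathbb E\exp(h(\pi_i-p_i^+)^2/2)\le3$. Since the columns are independent, $\mathcal G_j$ fails with probability at most $2Le^{-h/(4\Lambda^2)}+3^Le^{-2\Lambda m}$. So $\mathcal G=\bigcap_j\mathcal G_j$ has probability $1-o(1)$.

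2. *Change of measure.* Condition on earlier pairs that satisfy $\mathcal G_j$, and let $Q$ be the law of pair $j$. Under $Q$ the columns are independent, and each consists of two draws without replacement. The four probabilities in column $i$ are bounded below by a positive constant. They differ from those under $\nu_s\otimes\nu_s$ by at most $Cd_i$, where $d_i=|\pi_i-q_i|+1/m$. Since $q_i-p_i^+=(s-\sigma)u_i$, we have $\sum_id_i^2\le C$.

   Let $Z=\prod_iZ_i$ be the density of $\nu_s\otimes\nu_s$ with respect to $Q$, factored over columns. We have $\mathbb E_QZ_i=1$ and $|Z_i-1|\le Cd_i$. Therefore
$$\mathbb E_QZ^5\le\prod_i(1+Cd_i^2)\le C.\tag{5}$$

3. *One pair.* Choose a unit vector $v$ with $\langle v,\phi(f-f')\rangle\ge r$. Under $\nu_s\otimes\nu_s$, each of the last three terms of $\Delta(f-f')$ is orthogonal to $W_v(x)$, because it does not involve the variables of one of the two centered factors. So $r\le\mathbb E_Q[D_jW_vZ]$.

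   By Cauchy–Schwarz, (4) and (5),
$$\mathbb E_Q|W_vZ|^3\le(\mathbb E_{\nu_s}W_v^6)^{1/2}(\mathbb E_QZ^5)^{1/2}\le C.$$
Hölder's inequality now gives $\mathbb E_Q|D_j|^{3/2}\ge c_1r^{3/2}$.

   Put $V=\mathbb E_Q\min(D_j^2,\sqrt r)$. Since $|D_j|\le8$, splitting according to whether $D_j^2\le\sqrt r$ gives
$$\mathbb E_Q|D_j|^{3/2}\le V^{3/4}+23V/\sqrt r .$$
Hence $V\ge\kappa r^2$, where $\kappa\le1$ is chosen so that $\kappa^{3/4}+23\kappa\le c_1$.

4. *All pairs.* Let $Y_j=\min(D_j^2/\sqrt r,1)$ if $\mathcal G_j$ holds, and let $Y_j=1$ otherwise. Then $Y_j\in[0,1]$, and its mean given the earlier pairs is at least $\kappa r^{3/2}$. Successive conditioning gives
$$\mathbb E\exp\Big(-\sum_jY_j\Big)\le\exp\big(-(1-e^{-1})\kappa\ell r^{3/2}\big).$$
Markov's inequality finishes the proof, since $\frac12-e^{-1}>\frac18$. $\square$

**Lemma 5** *For every $M>0$ there is $\tau_0>0$ such that the following holds for all fixed $\alpha,\zeta>0$. Suppose $\alpha\le\tau=t/L\le\tau_0$. Suppose that at least a fraction $\zeta$ of the $t$-subsets $T$ of $S$ satisfy $\mu(S\setminus T)\ge\mu_{\min}$, where $\mu_{\min}\ge\varepsilon\sigma/4$. Then, with probability $1-o(1)$,*
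$$\max_{S'\subset S}A(S')\ge\mu_{\min}+M\tau\sigma .$$

**Proof:** Take $s,B,r,\lambda$ and $\lceil e^\lambda\rceil$ sets $T$ from Lemma 3, with $R$ to be chosen. We have $\lambda\le R^3\Lambda\tau m$, $r^{3/2}\ge R^{-3/2}\tau^{3/4}$ and $\ell\ge m/9$. If $\tau_0$ is small in terms of $R$, then $r\le1$ and
$$\lambda\le\kappa\ell r^{3/2}/24.\tag{6}$$

Draw a uniform library $X$. Let $a(T)\in\mathbb R^\ell$ list the values of $\Delta f_{S\setminus T}$ on its pairs. By Lemma 4 and (6), outside an event of probability at most $o(1)+2e^{2\lambda}e^{-3\lambda}=o(1)$, every difference $D$ of two of these vectors satisfies $\sum_j\min(D_j^2,\sqrt r)\ge\kappa\ell r^2/2$. After any $\lfloor\lambda\rfloor$ coordinates are removed, its squared norm is still at least
$$\kappa\ell r^2/2-\lambda\sqrt r\ge\kappa\ell r^2/4.\tag{7}$$

Now draw independent signs $\omega_j$, and swap the pairs with $\omega_j=-1$. The new library is again uniform. On it,
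$$A(S\setminus T)=\bar A_T(X)+\frac1{2m}\sum_j\omega_j\,a_j(T),$$
where $\bar A_T(X)$ is the conditional mean given $X$.

By Lemma 1, $\operatorname{Var}\bar A_T\le2\sigma^2/L$. The inequalities of Chebyshev and Markov show that, with probability $1-o(1)$, at least half of the chosen sets satisfy $\bar A_T\ge\mu_{\min}-\sigma L^{-1/4}$.

Fix an $X$ with this property and with (7). Apply the Sudakov minoration to that half, with $\lambda/2$ in place of $\lambda$. In both cases of Lemma 3 we have $r\sqrt\lambda=\sqrt R\,\tau\sqrt L$, so
$$\mathbb E_\omega\max_T\frac1{2m}\sum_j\omega_j\,a_j(T)\ge c_2\,r\sqrt{\lambda/m}=c_2\sqrt R\,\tau\sigma .$$
Changing one sign changes this maximum by at most $4/m$. By the Efron–Stein inequality its variance is $O(1/m)=o(\sigma^2)$. Choose $R$ so that $c_2\sqrt R\ge M+1$. Since $\tau\ge\alpha$, the extra $\tau\sigma$ absorbs both error terms. $\square$

### 3.5 Proof of Theorem 1

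It remains to show that inexpensive deletions are usually available.

1. *Constants.* Put $H=\lceil16/\eta\rceil$ and $M=1+64C_0H/\eta$. Take $\tau_0$ from Lemma 5, applied with $M+1$. Choose $\alpha>0$ so that
$$2H\alpha\le\tau_0,\qquad M\alpha\le\varepsilon/4,\qquad2(H+1)\alpha\le\eta/8 .$$
Let $t_0=\lceil\alpha L\rceil$, which is at most $2\alpha L$ for large $L$.

2. *Counting along an ordering.* Order the pool arbitrarily. Let $\mu_n$ be the value of $\mu$ on its first $n$ rules, and let $\bar\mu_n=\max_{i\le n}\mu_i$. Call $n$ *high* if $\mu_n\ge\bar\mu_n-\alpha\sigma$. Call $n$ *bad* if it is high and no $j\in\{1,\dots,H\}$ satisfies
$$jt_0\le n\quad\text{and}\quad\mu_{n-jt_0}\ge\mu_n-M\alpha\sigma .$$
Bad indices are of three kinds.

   - At most $Ht_0$ have $n<Ht_0$.
   - Among the rest, consider those for which none of $n-t_0,\dots,n-Ht_0$ is high. In each residue class modulo $t_0$ they are more than $Ht_0$ apart. There are at most $L/H+t_0$ of them.
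   - For every other bad index, some $n-jt_0$ is high, and so $\bar\mu_n-\bar\mu_{n-Ht_0}>(M-1)\alpha\sigma$. By (3), these nonnegative differences sum over $n$ to at most $2C_0\sigma Ht_0$. There are at most $4C_0HL/(M-1)$ such indices.

   In total, at most $\eta L/4$ indices are bad.

3. *Passing to a random set.* The set $S$ has the law of the first $n$ rules in a uniform ordering. Whether $n$ is bad depends only on the ordered list of those rules. By Markov's inequality, with probability at least $1-\eta/2$, the index $n$ is bad for at most half of the orderings of $S$. Fix such an $S$.

4. *Conclusion.* If $\mu(S)<\varepsilon\sigma/2$, Lemma 1 gives $A(S)<\varepsilon\sigma$ with probability $1-o(1)$. If some $S'\subset S$ has $\mu(S')>\mu(S)+\alpha\sigma$, Lemma 1 gives $A(S')\ge A(S)+\alpha\sigma/2$ with probability $1-o(1)$.

   In the remaining case, $n$ is high for every ordering of $S$. Hence, for some $j\le H$, at least a fraction $1/(2H)$ of the $jt_0$-subsets $T$ satisfy
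$$\mu(S\setminus T)\ge\mu(S)-M\alpha\sigma\ge\varepsilon\sigma/4 .$$
By Lemma 5, with probability $1-o(1)$ some subset has advantage at least $\mu(S)+\alpha\sigma$. By Lemma 1, this exceeds $A(S)+\alpha\sigma/2$ with probability $1-o(1)$. The theorem follows with $c=\alpha/2$. $\square$

## 4 Reasoners That Are Never Harmed

### 4.1 The best such reasoner

We now turn from random libraries to all worlds. Call $K$ *inexact* if it has a world in which every combination of its findings and the label has positive probability. Such a knowledge base excludes nothing with certainty.

In this section and the next, fix $k\in\{1,2,\dots,\infty\}$. All knowledge bases are inexact, their premises have at most $k$ literals, and their findings come from an unlimited vocabulary $x_1,x_2,\dots$.

**Definition 3 (Harm)** *The harm of a reasoner is the supremum of $A(f_{K'},P)-A(f_K,P)$ over all $K'\subset K$ and all worlds $P$ of $K$.*

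A *copy* of $K$ is obtained by adding a constant to the indices of its findings. A reasoner is *shift-invariant* if it gives each copy the correspondingly renamed policy. This still permits it to break ties by the order of the findings.

**Theorem 2** *The additive reasoner is shift-invariant and has harm zero. Every shift-invariant reasoner with harm zero has advantage at most that of the additive reasoner, for every $K$ and in every world of $K$. If the reasoner is deterministic, its advantage is at most that of the best deterministic additive policy.*

### 4.2 Hiding a knowledge base among its copies

Write $\mathrm{lo}(g)$ and $\mathrm{hi}(g)$ for the least and greatest advantage of a policy over the worlds of its knowledge base. Let $K_1,K_2,\dots$ be copies of $K$ on disjoint sets of findings. For a finite nonempty set $U$ of indices, let $K_U$ be the union of the copies in $U$, and let $f_U$ be its policy. The union is inexact, since the copies can be made independent given the label.

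**Lemma 6** *Suppose that a reasoner, not necessarily shift-invariant, has harm at most $\delta$. Then there are a number $v\ge\limsup_i\mathrm{hi}(f_{K_i})$ and a policy $g$ for $K$ such that*
$$\max\Big\{v-\delta,\ \inf_U\mathrm{lo}(f_U)\Big\}\le\mathrm{lo}(g)\le\mathrm{hi}(g)\le v .$$
*If $\delta=0$ and the reasoner is deterministic, then $g$ can be taken to be deterministic.*

**Proof:** We hide a group of copies on which the reasoner performs well, together with a decoy group that points to the opposite label.

1. *Repairing a distribution.* Let $P_0$ be a world of $K$ whose least probability is $p_0>0$. Consider a distribution for any number of copies, with the correct prior. Suppose that the marginal of each copy, taken with the label, is within total variation $d$ of a world of $K$, where $0<d<p_0$. We claim that the distribution is within $\lambda=d/p_0$ of a world of the union.

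   Write the $i$th marginal as a world of $K$ plus an error $e_i$. Then $P_0-\frac{1-\lambda}\lambda e_i$ is a probability distribution with the correct prior. Couple these distributions independently given $y$, and mix the result into the original distribution with weight $\lambda$. The errors cancel, which proves the claim. The bound does not depend on the number of copies.

2. *Choosing groups.* Let
$$v=\lim_{N\to\infty}\ \sup\{\mathrm{hi}(f_U):\min U>N\}.$$
The supremum is nonincreasing in $N$, and $v\ge\limsup_i\mathrm{hi}(f_{K_i})$. For a large integer $r$, choose $N$ so that the supremum is at most $v+1/r$. Beyond $N$, choose disjoint sets $U_1,\dots,U_r$ and worlds $P_j$ of $K_{U_j}$ with $A(f_{U_j},P_j)\ge v-1/r$. Let $U$ be their union.

3. *Constructing a policy.* Draw a uniform ordered pair $(j_+,j_-)$ of distinct groups. Draw findings $z_+$ for group $j_+$ from $P_{j_+}(\cdot\mid y=1)$. Draw findings $z_-$ for group $j_-$ from $P_{j_-}(\cdot\mid y=-1)$. Put $\omega=(j_+,j_-,z_+,z_-)$.

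   Define $g_\omega(x)$ as the value of $f_U$ when these two groups display $z_+$ and $z_-$ and every other copy displays $x$. This is a policy for $K$. Let $P$ be any world of $K$, and draw $(x,y)$ from $P$ independently of $\omega$.

4. *Comparison with the union.* Condition $\omega$ on any event of probability at least $\zeta>0$. Each copy displays $x$ except with probability at most $2/(r\zeta)$. By step 1, the law of the displayed findings and $y$ is within $O(1/(r\zeta))$ of a world of $K_U$. The implied constants here and below depend only on $K$. So the conditional mean of $A(g_\omega,P)$ lies between
$$\mathrm{lo}(f_U)-O(1/(r\zeta))\quad\text{and}\quad v+O(1/(r\zeta)).\tag{8}$$

5. *Comparison with a group.* Remove that conditioning. The index $j_y$ is uniform and independent of $(x,y)$. Given $j_y=j$, group $j$ and the label have exactly the law $P_j$. Every other copy displays $x$ except with probability $1/(r-1)$.

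   By step 1, this conditional law is within $O(1/r)$ of a world of $K_U$. In that world $f_{U_j}$ has advantage at least $v-O(1/r)$. The bound on harm then gives $f_U$ advantage at least $v-\delta-O(1/r)$. Averaging over $j$,
$$\mathbb E_\omega A(g_\omega,P)\ge v-\delta-O(1/r).\tag{9}$$

6. *Limits.* The policies for $K$ form a compact set. Let $g$ be a subsequential limit of $\mathbb E_\omega g_\omega$ as $r\to\infty$. Then (8), with $\zeta=1$, and (9) give the stated inequalities.

   Suppose that $\delta=0$ and the reasoner is deterministic. Then $g_\omega$ ranges over a fixed finite set, so we may assume that its law converges. Let $g'$ have positive limiting probability. Applying (8) to the event $g_\omega=g'$ shows that $\mathrm{hi}(g')\le v$. The limiting average of these policies has advantage $v$ in every world. Hence each of them does. $\square$

**Proof of Theorem 2:** The first assertion follows from the construction in section 2. For the others, apply Lemma 6 with $\delta=0$. By shift invariance, it gives a policy $g$ whose advantage equals a constant $v\ge\mathrm{hi}(f_K)$ in all worlds of $K$. This policy is deterministic if the reasoner is.

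Let $e(x)$ be orthogonal to the constant function and to every $\mathbf 1_E$. Adding a small multiple of $e$ to $P_0(\cdot\,,y=1)$ produces another world of $K$. The advantage of $g$ does not change, so $g$ is orthogonal to $e$. Therefore $g$ has the form (1). $\square$

**Corollary 2** *Consider a shift-invariant reasoner with harm zero. On rules with one literal, it does no better than the best policy that reads at most one finding. If it is deterministic and $k$ is finite, it does no better than some additive policy that reads at most $k2^{k-1}$ findings, however many rules it has.*

**Proof:** With one literal per rule, an additive policy is $c_0+\sum_ic_i(2x_i-1)$ with $|c_0|+\sum_i|c_i|\le1$. This is a mixture of policies that read at most one finding. In general, an additive policy is a polynomial of degree at most $k$. A Boolean function of degree at most $k$ depends on at most $k2^{k-1}$ variables (Nisan and Szegedy, 1994). $\square$

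For example, take equal priors and many conditionally independent findings, each of which agrees with the label 60% of the time. Majority vote is then nearly perfect. A shift-invariant reasoner with harm zero, given the single-finding rules, has accuracy at most 60%.

## 5 Trading Harm Against Guaranteed Accuracy

In the last example the rules do not state that the findings are independent, so they do not guarantee the success of majority vote. One might hope to avoid harm by giving up only unguaranteed gains. With two literals per premise this is impossible.

Let $\mathrm{val}(K)=\max_g\mathrm{lo}(g)$ be the advantage that $K$ guarantees. The *shortfall* of a reasoner is the supremum over $K$ of $\mathrm{val}(K)-\mathrm{lo}(f_K)$.

**Theorem 3** *Let $k\ge2$ and $\delta,\rho\in[0,1]$. A reasoner with harm at most $\delta$ and shortfall at most $\rho$ exists if and only if*
$$\sqrt\delta+\sqrt\rho\ge1 .$$

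**Proof:**

1. *A reasoner that attains the bound.* Let $f_K$ maximize $\mathrm{lo}(g)$ subject to $\mathrm{hi}(g)-\mathrm{lo}(g)\le\delta$. If $K'\subset K$, then $f_{K'}$ is feasible for $K$, and its least advantage can only rise. So in every world $P$ of $K$,
$$A(f_K,P)\ge\mathrm{lo}(f_{K'})\ge A(f_{K'},P)-\delta .$$

   Let $g$ attain $a=\mathrm{val}(K)\in[0,1]$. If $a\ge1-\delta$, then $g$ is feasible. Otherwise $\delta g/(1-a)$ is feasible, and the shortfall on $K$ is at most
$$a\Big(1-\frac\delta{1-a}\Big)=1+\delta-(1-a)-\frac\delta{1-a}\le(1-\sqrt\delta)^2 .$$

2. *Two distributions with the same rules.* For the converse, take three groups of $M^2$ findings, where $M$ is a large integer. Let $s,s',s''$ count the findings that are present in each group. Write $[s,s']$ for the distribution that selects independent uniform subsets of sizes $s$, $s'$ and $s+s'-1$ in the three groups. Under it, the probability of a premise with at most two literals is a polynomial in $(s,s')$ of degree at most two.

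   Put $b=(M+1)/M^2$. Every polynomial $q$ of degree at most two in one variable satisfies
$$q(1)+M^{-3}q(M^2)-b\,q(M)=(1+M^{-3}-b)\,q(0).$$
Apply this identity on both axes. It shows that the distributions
$$\alpha_+\propto[1,0]+M^{-3}[M^2,0]+b\,[0,M],\qquad\alpha_-\propto[0,1]+M^{-3}[0,M^2]+b\,[M,0]$$
agree on all premises with at most two literals. As $M\to\infty$, they are within total variation $o(1)$ of $e_+=[1,0]$ and $e_-=[0,1]$, respectively.

3. *The knowledge base.* Fix $a\in(0,1)$ and put $c=(1-a)/2$. Define two worlds with equal priors by
$$P(\cdot\mid y)=(1-c)\,e_y+c\,\alpha_y,\qquad P'(\cdot\mid y)=(1-c)\,e_y+c\,\alpha_{-y}.$$
Mix each with the uniform distribution, using weight $M^{-6}$. Let $K$ contain all their common rules with at most two literals. It is inexact.

   For any policy $g$, put $\Gamma=(\mathbb E_{e_+}g-\mathbb E_{e_-}g)/2$. Its advantages in the two worlds are $\Gamma+o(1)$ and $a\Gamma+o(1)$. Hence, uniformly in $g$,
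$$\mathrm{lo}(g)\le a\,\mathrm{hi}(g)+o(1).\tag{10}$$

4. *Its guarantee.* Diagnose an instance as positive exactly when $s'=0$. On positive instances, the indicator of an error is at most $s'$. On negative instances, it is at most $s+(s+s'-s''-1)^2$.

   These two bounds have degree at most two in the findings, so $K$ determines their conditional expectations. Evaluating them in $P$ gives $c+o(1)$ for each. Thus $\mathrm{val}(K)\ge a-o(1)$.

5. *Conclusion.* Suppose that a reasoner has harm at most $\delta$ and shortfall at most $\rho$. Since $\mathrm{val}(K_U)\ge\mathrm{val}(K)$, Lemma 6 gives a policy with
$$\mathrm{lo}(g)\ge a-\rho-o(1),\qquad\mathrm{hi}(g)\le\mathrm{lo}(g)+\delta .$$
By (10), $(1-a)\,\mathrm{lo}(g)\le a\delta+o(1)$. Letting $M\to\infty$ gives $\rho\ge a-a\delta/(1-a)$. The supremum of the right side over $a\in(0,1)$ is $(1-\sqrt\delta)^2$. $\square$

In terms of accuracy, a reasoner that always delivers what its rules guarantee can lose arbitrarily close to 50 percentage points when correct rules are added. The smallest possible value of the larger of harm and shortfall is exactly 12.5 percentage points.

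**Corollary 3** *Let $k\ge2$. Suppose that a reasoner always selects some world of $K$ and acts optimally for it, as maximum entropy does. Then its harm is at least $1/4$.*

**Proof:** Such a reasoner has $\mathrm{hi}(f_K)\ge\mathrm{val}(K)$ for every $K$. Take the knowledge base above with $a=1/2$, and let $\delta$ be the harm. Lemma 6 gives $v\ge1/2-o(1)$. Together with (10), it also gives $v-\delta\le v/2+o(1)$. Now let $M\to\infty$. $\square$

## 6 Related Work

*Harmful interactions among good rules* were studied by Wilkins and Buchanan (1986) and Wilkins and Ma (1989, 1994). The notion of sociopathicity, the bipartite graph model and the questions pursued here come from that work. We interpret their individually good rules as rules with exactly correct statistics. Ma and Wilkins (1991) established sociopathicity for Dempster–Shafer theory.

*Improvement by deletion* also underlies selective naive Bayes (Langley and Sage, 1994). López and Kinzel (1997) calculated how many random patterns a perceptron can store by deleting fixed weights. These works specify the way evidence is combined. Theorem 1 allows an unrelated policy for every subset of the rules.

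*Robust aggregation* is the closest subject to sections 4 and 5. For two states and two actions, de Oliveira, Ishii and Lin (2026) prove that the best single source is minimax when only the separate sources are known. Their theorem implies that harm and shortfall can both be zero for $k=1$, so the restriction $k\ge2$ in Theorem 3 is necessary. Arieli et al. (2025) prove related optimality results for a random dictator. These results optimize a worst-case criterion, and the first part of Corollary 2 is their counterpart here. Theorem 2 bounds performance in every world and allows overlapping premises, for which the minimax policy can be much stronger than any additive policy.

Minimax decisions under moment constraints, including equalizer rules whose risk is constant, are treated by Grünwald and Dawid (2004). Additive policies are equalizer rules in that sense. Matching moments with small masses at distant points, as in Theorem 3, is a standard device.

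*Monotonicity in the amount of information* has also been studied in other settings. Bousquet et al. (2022) show that classification learners can be made monotone in sample size at a vanishing cost. Theorem 3 shows that monotonicity in correct rules can cost nearly the whole guaranteed advantage. Gradwohl (2026) studies additional advice that is harmful because advisers may collude, whereas every statement in our knowledge bases is true.

## 7 Summary and Conclusion

Changing the uncertainty calculus cannot remove sociopathicity for free. On random libraries with regular pools, every reasoner almost always either achieves little or can be improved substantially by deletion. For inexact knowledge bases in the worst case, the additive reasoner is the best shift-invariant reasoner that is never harmed. With premises of two or more literals, the inequality $\sqrt\delta+\sqrt\rho\ge1$ describes all the compromises between harm and guaranteed accuracy.

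The results have limits. Theorem 1 does not cover pools of strong rules, and its constant $c$ is very small. It measures accuracy on the library from which the rules were computed. Corollary 1 applies to findings that are pure noise, so a gain from deletion on that library does not by itself show a gain on new cases. The lower bounds behind Theorems 2 and 3 use many nearly duplicate findings. It remains open how they change when the vocabulary is bounded or near duplicates are excluded.

## Appendix 1: Certainty Factors

We prove Corollary 1. In the probabilistic interpretation used by Wilkins and Ma, a rule with likelihood ratio $r$ has certainty factor $1-1/r$ if $r\ge1$, and $r-1$ otherwise. Combining the rules that fire multiplies their likelihood ratios (Heckerman, 1986). So the diagnosis is positive exactly when
$$Z=\sum_{i\in S}w_ix_i>b,\qquad w_i=\log(p_i^+/p_i^-),$$
for a constant $b$ determined by the threshold.

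Put $d_i=p_i^+-p_i^-$. With probability $1-o(1)$, every $p_i^\pm$ is within $m^{-1/3}$ of $p$. The variables $\sqrt m\,d_i$ are independent and have bounded eighth moments. Hence the pool is $\Lambda$-regular with probability $1-o(1)$, for a fixed $\Lambda$. Given the pool, the library is uniform. By Theorem 1, it suffices to show that $A(S)$ exceeds a positive constant with probability at least $1-\eta/2$.

Discard the event $n<\eta L/8$, and condition on $S$ and on the stated bounds for $p_i^\pm$. Then $w_i=(1+o(1))d_i/p$ uniformly in $i$. Also, in probability,
$$V:=\sum_{i\in S}d_i^2=(1+o(1))\,4p(1-p)\,n/m ,$$
so $V$ lies between two positive constants with probability $1-o(1)$.

Given the pool, $Z$ is a sum of independent terms for a row of either class. Both variances are $(1+o(1))(1-p)V/p$. The positive mean exceeds the negative mean by $(1+o(1))V/p$.

The midpoint of the two means is $\sum_{i\in S}w_i(p_i^++p_i^-)/2$. As the pool varies, these summands are independent and symmetric, and their total variance is $O(1)$. So the midpoint is bounded by a constant except with probability $\eta/8$.

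Since $\max_i|w_i|\to0$, the Berry–Esseen theorem now bounds
$$\mu(S)=\Pr[Z>b\mid y=1]-\Pr[Z>b\mid y=-1]$$
below by a positive constant. Lemma 1 transfers the bound to $A(S)$. Finally, a gain of $c\sigma$ in advantage removes $c\sigma m/2$ misdiagnoses, and $\sigma$ tends to a positive limit. $\square$
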